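# Approximate Regret Bounds for Sleeping Bandits with Few Awake Actions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the adversarial sleeping bandit problem with $n$ actions, at most $K$ of which are awake in any round. The benchmark is the best ordering of all $n$ actions. Matching this benchmark efficiently is as hard as learning DNF, so we ask for loss at most $\alpha L^*+M$, where $L^*$ is the loss of the best ordering. For unrestricted losses, the published efficient algorithms have either $\alpha=n$ or an additive term exponential in $K$. We prove that for every $\varepsilon>0$ one can have $\alpha=\mathrm{poly}(K)$, independently of $n$, with $M=n^{O(K^{\varepsilon}\log n)}$. The algorithm takes polynomial time per round, uses only bandit feedback, and works against adaptive adversaries. For binary losses it is deterministic. Other parameter settings give $\alpha=2^{O(K^\varepsilon)}$ with a quasi-polynomial additive term.

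**Keywords** Online algorithms · Sleeping bandits · Approximate regret

## 1 Introduction

In a sleeping bandit problem, an adversary decides in each round which actions are available and what they cost. The algorithm picks an available action and sees the loss of that action only. Kleinberg, Niculescu-Mizil and Sharma (2010) proposed comparing the algorithm with the best *ordering* of the actions, where an ordering always plays its highest-ranked awake action. Their algorithms for adversarial losses are nearly optimal in regret but keep a weight for each of the $n!$ orderings. Their main open question was whether an efficient algorithm can compete with this benchmark.

Kanade and Steinke (2014) showed that an efficient no-regret algorithm would PAC-learn DNF formulas. This leaves the question of how close an efficient algorithm can come. Emamjomeh-Zadeh, Wei, Luo and Kempe (2021) studied guarantees of the form
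$$\text{loss of the algorithm}\;\le\;\alpha L^*+M,$$
where $L^*$ is the loss of the best ordering. Suppose that at most $K$ actions are awake at a time. For unrestricted losses they describe two extremes. Their LEVEL algorithm has $M=O(n^2)$, but its ratio is $\alpha=n$. Running a separate learner for each awake set gives a constant ratio, but there can be about $n^K$ such sets. They obtain ratios depending only on $K$ when each round has exactly one, or exactly two, zero-loss actions, and they leave the general case open.

We show that, with no restriction on the losses or on the ordering, a ratio polynomial in $K$ needs only an additive term *subexponential* in $K$. The table lists the two extremes and three instances of our main theorem. The constants $\varepsilon,\delta>0$ are arbitrary, and hidden constants depend on them.

| | Ratio $\alpha$ | Additive term $M$ |
|---|---|---|
| LEVEL | $n$ | $O(n^2)$ |
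| One learner per awake set | $O(1)$ | $n^{O(K)}$ |
| This paper | $K^{O(1)}$ | $n^{O(K^\varepsilon\log n)}$ |
| This paper | $2^{O(K^\varepsilon)}$ | $n^{O(\log K\log n)}$ |
| This paper, for $K\le\mathrm{polylog}(n)$ | $n^\delta$ | $n^{2^{O(\sqrt{\log K})}}$ |

All three new bounds are attained in polynomial time per round. We do not obtain a polynomial additive term, so the open question of Emamjomeh-Zadeh et al. is not settled in full.

The proof has two steps. First we remove the losses from the problem. What remains is to choose, deterministically and online, one element from each of a sequence of sets, so as to agree with *every* ordering in a $1/\alpha$ fraction of the rounds. A uniformly random choice agrees with each ordering a $1/K$ fraction of the time, so this is a derandomization problem.

Next we solve that problem by recursion on $K$. Each awake set is assigned an *anchor*, in such a way that the actions take turns as anchors. If an anchor is near the top of the unknown ordering, it is rarely beaten by any action other than its *companions*, the actions that are awake with it unusually often. If few companions are awake, we recurse on them. If many are awake, then much of the awake set lies in a small, known part of the pool. We then forward the set to a copy of the algorithm that gives this part more weight. A potential argument bounds the number of times a set can be forwarded.

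### 1.1 Terminology and Conventions

The pool of actions is $[n]=\{1,\dots,n\}$, and $2\le K\le n$. In round $t$ the adversary chooses a nonempty set $A_t\subseteq[n]$ with $|A_t|\le K$, and losses $\ell_t(a)\in[0,1]$ for $a\in A_t$. These choices may depend on everything that happened earlier. The algorithm sees $A_t$, plays $x_t\in A_t$, and observes $\ell_t(x_t)$. Losses are *binary* if they lie in $\{0,1\}$. Our upper bounds also hold in the best expert setting, where the algorithm sees more.

For an ordering $\sigma$ of $[n]$, we write $b\succ_\sigma a$ if $b$ is ranked above $a$, and $\sigma(A)$ for the highest-ranked member of $A$. Over $T$ rounds, let
$$L_{\rm alg}=\sum_{t=1}^T\ell_t(x_t),\qquad L_\sigma=\sum_{t=1}^T\ell_t(\sigma(A_t)),\qquad L^*=\min_\sigma L_\sigma .$$
The algorithm does not know $T$. For a weight vector $w$ we write $w(B)=\sum_{b\in B}w(b)$. Logarithms written $\log$ are to base 2.

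### 1.2 Related Work

*Efficient algorithms for sleeping experts.* Exact regret bounds can be attained efficiently when availability is stochastic (Kanade et al., 2009; Neu & Valko, 2014), when actions never wake up again (Shayestehmanesh et al., 2019), and when $K=2$ (Hazan et al., 2012). In general this is unlikely, by the reduction of Kanade and Steinke (2014) and the conditional hardness of learning DNF (Daniely & Shalev-Shwartz, 2016; Vardi, 2026).

The closest earlier work is that of Emamjomeh-Zadeh et al. (2021). With full information and polynomial additive terms, they obtain ratio $O(\log K)$ for one zero-loss action and $O(K^2)$ for two. Our rule for choosing anchors is a weighted form of their LEVEL algorithm. That rule in turn resembles the online learner for decision lists of Helmbold, Sloan and Warmuth (1990).

*Disjunctions and decision lists.* An ordering is a multi-valued decision list. The standard tool for learning such classes under adversarial noise is polynomial approximation (Kalai et al., 2008). It leads to exponents that are a fixed power of $K$. A disjunction of $K$ bits has approximate degree $\Theta(\sqrt K)$ (Nisan & Szegedy, 1994), and low-degree threshold representations of decision lists need very large weights (Beigel, 1994; Klivans & Servedio, 2006; Servedio et al., 2012). Diakonikolas, Kane and Ren (2025) get past polynomial approximation for disjunctions by treating frequent coordinates separately, and obtain time $2^{\tilde O(n^{1/3})}$ in the batch setting. We also use statistics of the unlabeled inputs, namely how often pairs occur together. We use no polynomials.

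*Reweighting.* The potential argument in Lemma 8 is of the kind used for Winnow (Littlestone, 1988) and for iterative reweighting (Clarkson, 1995). We apply it to a single awake set as it moves down a tree.

## 2 The Selection Problem

In this section we show that approximate regret is governed by a game that has no losses.

**Definition 1** A *$k$-selector* is a deterministic online procedure that receives nonempty sets $A_1,A_2,\dots\subseteq[n]$ of size at most $k$ and answers each $A_t$ with some $x_t\in A_t$. Round $t$ is a *hit* for $\sigma$ if $x_t=\sigma(A_t)$. The selector has *guarantee $(\alpha,M)$* if, for every $T$, every sequence of $T$ sets and every ordering $\sigma$, the number $H_\sigma$ of hits satisfies
$$T\le\alpha H_\sigma+M .$$

### 2.1 From Selectors to Bandit Algorithms

Given a $K$-selector, the bandit algorithm keeps a list of *recorded* sets, initially empty. In round $t$ it plays the answer that the selector gives to $A_t$ after receiving the recorded sets. It then appends $A_t$ to the list with probability $\ell_t(x_t)$. For binary losses this uses no randomness.

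**Lemma 2** *Suppose the selector has guarantee $(\alpha,M)$. For binary losses, $L_{\rm alg}\le\alpha L^*+M$ on every sequence. For losses in $[0,1]$,*
$$\mathbb E[L_{\rm alg}]\le 2\alpha\,\mathbb E[L^*]+M+\alpha n\ln n .$$

*Proof* Let $\xi_t$ indicate that round $t$ is recorded. The recorded rounds, together with the actions played in them, form a run of the selector. So for every $\sigma$,
$$\sum_t\xi_t\le\alpha H_\sigma+M,\qquad\text{where }H_\sigma=\sum_t\xi_t\mathbf 1\{x_t=\sigma(A_t)\}.\tag{1}$$
For binary losses $\xi_t=\ell_t(x_t)$. The left side of (1) is then $L_{\rm alg}$, and $H_\sigma\le L_\sigma$. This proves the first claim.

In general the left side of (1) has expectation $\mathbb E[L_{\rm alg}]$. Conditioned on the past and on $A_t,\ell_t$, the variable $\exp(\xi_t\mathbf 1\{x_t=\sigma(A_t)\})$ has expectation at most
$$1+(e-1)\ell_t(\sigma(A_t))\le\exp\big(2\ell_t(\sigma(A_t))\big).$$
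Hence $\mathbb E[\exp(H_\sigma-2L_\sigma)]\le1$ for each $\sigma$. By Jensen's inequality,
$$\mathbb E\Big[\max_\sigma(H_\sigma-2L_\sigma)\Big]\le\ln\sum_\sigma\mathbb E[\exp(H_\sigma-2L_\sigma)]\le n\ln n .$$
Apply (1) to the best ordering in hindsight and take expectations. □

### 2.2 Lower Bound

For deterministic algorithms the reduction loses nothing.

**Lemma 3** *Suppose a deterministic algorithm satisfies $L_{\rm alg}\le\alpha L^*+M$ on all sequences with binary losses. Then it yields a $K$-selector with guarantee $(\alpha,M)$, and $\alpha\ge K$.*

*Proof* Give loss 1 to the action played and loss 0 to all others. Then $L_{\rm alg}=T$ and $L_\sigma=H_\sigma$, which proves the first claim. Now present the same set of $K$ actions in every round. Some action in it is played at most $T/K$ times. An ordering that ranks this action first gives $T\le\alpha T/K+M$. Let $T\to\infty$. □

Without a limit on computation, a ratio of order $K$ is attained by weighted plurality voting over all $n!$ orderings, as in Littlestone and Warmuth (1994). So the difficulty is computational, and a ratio polynomial in $K$ is the best form of guarantee available to a deterministic algorithm.

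## 3 Upper Bound (Algorithm: ANCHOR)

We can now state the main result.

**Theorem 4** *Let $s\ge2$, $d\ge1$ and $\Gamma\ge8$ be integers with $s^d\ge K$, and put*
$$\alpha=(64\,\Gamma s^3)^{2^d},\qquad M=n^{\,d\,(7+12s\log n/\log\Gamma)} .$$
*There is an algorithm for the adversarial sleeping bandit problem that spends time $\mathrm{poly}(n,s,d,\log\Gamma,\log t)$ in round $t$ and has the following properties.*

1. *For binary losses it is deterministic, and $L_{\rm alg}\le\alpha L^*+M$ on every sequence.*
2. *For losses in $[0,1]$, it satisfies $\mathbb E[L_{\rm alg}]\le2\alpha\,\mathbb E[L^*]+M+\alpha n\ln n$ against every adaptive adversary.*

**Corollary 5** *Fix $\varepsilon,\delta,c>0$. Each of the following pairs can be attained in Theorem 4 with time $\mathrm{poly}(n,\log t)$ per round.*

* (a) $\alpha=K^{O(1)}$ *and* $M=n^{O(K^\varepsilon\log n)}$.
* (b) $\alpha=2^{O(K^\varepsilon)}$ *and* $M=n^{O(\log K\log n)}$.
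* (c) $\alpha\le n^\delta$ *and* $M=n^{2^{O(\sqrt{\log K})}}$, *provided $K\le(\log n)^c$ and $n$ is large enough.*

The theorem follows from Lemma 2 and $d$ applications of the next lemma. Each application multiplies the size of the sets that can be handled by $s$.

**Lemma 6** *Let $k'\ge1$, $s\ge2$ and $\Gamma\ge8$ be integers, and put $k=sk'$ and $R=\lfloor2s\log n/\log\Gamma\rfloor$. Let $S'$ be a $k'$-selector with guarantee $(\alpha',M')$, where $\alpha'$ and $M'$ are positive integers. Then* ANCHOR, *run with subroutine $S'$, is a $k$-selector with guarantee*
$$\big(\,64\,ks\Gamma\,(\alpha')^2,\;\;n^{6R+7}M'\,\big).$$

The exponent $6R+7$ depends on the quotient $s=k/k'$ and not on $k$ itself. Under iteration, therefore, the set sizes multiply while the exponents of $n$ only add.

Sections 3.1 and 3.2 describe ANCHOR and prove Lemma 6. Section 3.3 derives the theorem and the corollary.

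### 3.1 The Algorithm

Set $C=ks\Gamma$, and define
$$M_r=n^{6(R+1-r)+1}M'\quad(0\le r\le R+1),\qquad Q_r=nM_{r+1}\quad(0\le r\le R).$$
In particular,
$$Q_r\ge n^2M'\ge\max\{n^2,\,2M'\}.\tag{2}$$

ANCHOR maintains a rooted tree of *nodes*, each created when it is first needed. A node has a depth $r$ and a fixed vector $w$ of positive integer weights on the actions, with total $W=w([n])$. The root has depth 0 and all weights equal to 1. Every input set is first given to the root. A node that receives a set either *keeps* it or *forwards* it to a child.

Each node gives every action $a$ a *level* $\lambda(a)$, initially 1. The *anchor* of a set is its member of lowest level, with ties broken by index. The time that $a$ spends at level $j$ is called the *session* $(a,j)$. The session is *completed* when the node has kept $Q_rw(a)$ sets with anchor $a$ during it. At that point $a$ moves to level $j+1$.

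Each session has its own fresh copy of $S'$. For each $b\ne a$ it also has a counter $c(a,b)$, the number of sets kept so far in the session that contain $b$. Action $b$ is a *companion* of $a$ once
$$c(a,b)\;\ge\;\tau(a,b):=C\cdot Q_rw(a)\cdot\frac{w(b)}W .$$

```
Select(v, A):            [v is a node of depth r with weights w]
 1  a ← the anchor of A at v
 2  B ← { b ≠ a : c(a,b) ≥ τ(a,b) }
 3  if |A ∩ B| ≥ k' then                               [forward A]
 4      u ← the child of v labeled (a, λ(a), B); its weights are
            Γ·w(b) for b ∈ B, and w(b) for b ∉ B
 5      return Select(u, A)
 6  else                                               [keep A]
 7      give (A ∩ B) ∪ {a} to the copy of S' of session (a, λ(a)),
            and let x be its answer
 8      c(a,b) ← c(a,b) + 1 for all b ∈ A \ {a}
 9      if this session has now kept Q_r·w(a) sets then
10          λ(a) ← λ(a) + 1, and c(a,b) ← 0 for all b
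11      end
12      return x
13  end
```

**Algorithm 1:** The ANCHOR selector. The answer to a set $A$ is Select(root, $A$).

The set in line 7 has at most $k'$ elements, so it is a valid input for $S'$. A forwarded set changes no level, counter or session of the node that forwards it.

### 3.2 Analysis

We first show that the companions of an action have little weight, and deduce that the tree is shallow.

**Lemma 7** *The set $B$ in line 2 satisfies $w(B)\le W/(s\Gamma)$.*

*Proof* A session keeps at most $Q_rw(a)$ sets, each of size at most $k$. Hence
$$C\,Q_rw(a)\,\frac{w(B)}W=\sum_{b\in B}\tau(a,b)\le\sum_{b\ne a}c(a,b)\le k\,Q_rw(a).$$
So $w(B)\le kW/C=W/(s\Gamma)$. □

**Lemma 8** *No node of depth $R$ forwards a set, so the algorithm is well defined. Every node has $W\le n^2$.*

*Proof* Suppose a set $A$ reaches depth $r\le R+1$, at a node with weights $w$ and total weight $W$. By Lemma 7, each forwarding step multiplies the total weight by at most $1+1/s$. Thus $W\le ne^{r/s}$. Each step also multiplies the weights of at least $k'$ members of $A$ by $\Gamma$. Therefore
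$$\Gamma^{rk'}\le\prod_{b\in A}w(b)\le W^{k}\le\big(ne^{r/s}\big)^{sk'} .$$
Taking logarithms gives $r(\ln\Gamma-1)\le s\ln n$. Since $\ln\Gamma\ge2$, we get $r\le2s\ln n/\ln\Gamma$, and so $r\le R$. Finally, $W\le n^{1+2/\ln\Gamma}\le n^2$. □

The next lemma is the main step of the proof. From now on, fix a finite input sequence and an ordering $\sigma$. A hit always refers to the full input set $A$, unless we say otherwise.

**Lemma 9** *Suppose a node of depth $r$ keeps $T_{\rm kept}$ sets, and $H_{\rm kept}$ of these rounds are hits for $\sigma$. Then*
$$T_{\rm kept}\le32\,C(\alpha')^2\,H_{\rm kept}+n^3Q_r .$$

*Proof* Write $Q=Q_r$. The *level of a kept round* is the level of its anchor at the start of that round. Call a level $j$ *open* if some action is at level exactly $j$ at the end of the sequence, and *closed* otherwise. There are at most $n$ open levels, and each level has at most $QW\le Qn^2$ kept rounds. So the open levels account for at most $n^3Q$ kept rounds. It remains to show that, at each closed level, at least a $1/(32C(\alpha')^2)$ fraction of the kept rounds are hits.

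Fix a closed level $j$ that has at least one kept round. Let $Y$ be the set of actions whose final level exceeds $j$. We need two facts about $Y$.

* (i) *Every set kept at level $j$ is contained in $Y$.* The anchor has the lowest level in the set, so each member has level at least $j$ at that time. Levels never decrease, and no action ends at level exactly $j$.
* (ii) *There are exactly $Q\,w(Y)$ kept rounds at level $j$.* By (i), all their anchors lie in $Y$. Conversely, each $a\in Y$ has completed the session $(a,j)$.

Let $\theta=1/(8C\alpha')$, and let
$$X=\big\{a\in Y:\ w(\{b\in Y:b\succ_\sigma a\})<\theta\,w(Y)\big\}.$$
The set $X$ is an initial segment of $Y$ in the order $\sigma$, and
$$w(X)\ge\theta\,w(Y).\tag{3}$$
This is clear if $X=Y$. Otherwise, the members of $Y$ above the highest action of $Y\setminus X$ are exactly those of $X$. Since that action is not in $X$, their weight is at least $\theta\,w(Y)$.

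Fix $a\in X$, and consider the $m=Qw(a)$ rounds kept in the session $(a,j)$. In each of them, write $A'=(A\cap B)\cup\{a\}$ for the set passed to $S'$. The session's copy of $S'$ receives exactly these $m$ sets. By its guarantee and (2), the number of rounds in which it answers $\sigma(A')$ is at least
$$\frac{m-M'}{\alpha'}\ge\frac m{2\alpha'} .\tag{4}$$

Call one of these $m$ rounds *spoiled* if $A\setminus B$ contains an action $b\succ_\sigma a$. In a round that is not spoiled, $\sigma(A)\in A'$, and hence $\sigma(A')=\sigma(A)$.

We now count the spoiled rounds. Fix $b\succ_\sigma a$. Whenever $b\in A\setminus B$ in one of the $m$ rounds, the counter $c(a,b)$ is below $\tau(a,b)$ and is then incremented. This happens at most $\lceil\tau(a,b)\rceil$ times. By (2) and Lemma 8 we have $m\ge W$, so $\tau(a,b)=Cm\,w(b)/W\ge1$ and $\lceil\tau(a,b)\rceil\le2\tau(a,b)$. By (i), only actions of $Y$ appear in these rounds. Since $a\in X$, the number of spoiled rounds is therefore at most
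$$\sum_{b\in Y:\ b\succ_\sigma a}\frac{2Cm\,w(b)}W\;\le\;2Cm\,\theta\,\frac{w(Y)}W\;\le\;\frac m{4\alpha'} .\tag{5}$$

By (4) and (5), the session $(a,j)$ contains at least $Qw(a)/(4\alpha')$ hits. Summing over $a\in X$ and using (3), the number of hits among the kept rounds of level $j$ is at least
$$\frac{Q\,w(X)}{4\alpha'}\;\ge\;\frac{\theta\,Q\,w(Y)}{4\alpha'}\;=\;\frac{Q\,w(Y)}{32\,C(\alpha')^2}.$$
By (ii), this is the required fraction. □

It remains to account for the forwarded sets. A node can have arbitrarily many children, and each child brings its own additive term. The sessions were made long enough for the kept rounds to pay for these terms.

*Proof of Lemma 6:* Let $\alpha=64C(\alpha')^2$. We claim that a node of depth $r$ that receives $T$ sets, of which $H$ are hits, satisfies
$$T\le\alpha H+M_r .\tag{6}$$
The proof is by downward induction on $r$. Write $T=T_{\rm kept}+T_{\rm fwd}$ and $H=H_{\rm kept}+H_{\rm fwd}$, according to whether the node keeps or forwards the set.

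We first bound the number of children. Each completed session keeps at least $Q_r$ sets, and exactly $n$ sessions are unfinished at the end. So the node has at most $T_{\rm kept}/Q_r+n$ sessions. Within a session the set $B\subseteq[n]\setminus\{a\}$ only grows, so it takes at most $n$ values. The node therefore has at most $nT_{\rm kept}/Q_r+n^2$ children.

Every forwarded set goes to exactly one child, whose answer is returned unchanged. Summing (6) over the children and using $Q_r=nM_{r+1}$ gives
$$T_{\rm fwd}\le\alpha H_{\rm fwd}+\Big(\frac{nT_{\rm kept}}{Q_r}+n^2\Big)M_{r+1}=\alpha H_{\rm fwd}+T_{\rm kept}+n^2M_{r+1}.$$
In the base case $r=R$ this inequality holds because $T_{\rm fwd}=0$, by Lemma 8. Combining it with Lemma 9,
$$\begin{aligned}
T&\le2T_{\rm kept}+\alpha H_{\rm fwd}+n^2M_{r+1}\\
&\le\alpha H+2n^3Q_r+n^2M_{r+1}\\
&=\alpha H+(2n^4+n^2)M_{r+1}.
\end{aligned}$$
Since $2n^4+n^2\le n^6$ for $n\ge2$, this proves (6). At the root, (6) is the statement of the lemma, because $C=ks\Gamma$ and $M_0=n^{6R+7}M'$. □

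### 3.3 Choice of Parameters

*Proof of Theorem 4:* Let $S_0$ be the 1-selector that returns the only element of its input. It has guarantee $(1,1)$. For $i=1,\dots,d$, let $S_i$ be ANCHOR with subroutine $S_{i-1}$. By Lemma 6, $S_i$ is an $s^i$-selector with guarantee $(\alpha_i,\,n^{i(6R+7)})$, where
$$\alpha_0=1,\qquad\alpha_i=64\,\Gamma s^{i+1}\alpha_{i-1}^2 .$$
By induction on $i$,
$$\alpha_i=\frac{(64\,\Gamma s^3)^{2^i}}{64\,\Gamma s^{i+3}} .$$
Since $s^d\ge K$, the procedure $S_d$ is a $K$-selector with the guarantee $(\alpha,M)$ of the theorem. Both loss bounds now follow from Lemma 2.

For the running time, a query to $S_i$ visits at most $R+1$ nodes and makes one query to one copy of $S_{i-1}$. So a query to $S_d$ visits at most $d(R+1)$ nodes in all. Nodes and copies are created on first use. Each node stores, for each anchor, pointers to its current copy of the subroutine and its current child; earlier ones are never visited again. Creating or visiting a node takes $\mathrm{poly}(n)$ arithmetic operations on integers of $\mathrm{poly}(s,d,\log n,\log\Gamma,\log t)$ bits. The bandit algorithm stores the state of $S_d$, and undoes the changes made in a round if that round is not recorded. □

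*Proof of Corollary 5:* For (a), take $d=\lceil1/\varepsilon\rceil$, $s=\lceil K^{1/d}\rceil$ and $\Gamma=8$. Then $2\le s\le2K^\varepsilon$, and $d$ is a constant.

For (b), take $s=2^{\lceil1/\varepsilon\rceil}$, $d=\lceil\log K/\log s\rceil$ and $\Gamma=8$. Then $s$ is a constant and $2^d\le2K^\varepsilon$.

For (c), take $d=\lceil\sqrt{\log K}\,\rceil$, $s=2^d$ and $\Gamma=\lceil n^{\delta/2^{d+1}}\rceil$. Since $K\le(\log n)^c$, we have $2^d=(\log n)^{o(1)}$. Hence $\Gamma\ge8$ for large $n$, and
$$\alpha\le(128\,s^3)^{2^d}\,n^{\delta/2}=n^{\delta/2+o(1)} .$$
The exponent of $n$ in $M$ is at most $d\,(7+24\cdot4^d/\delta)=2^{O(\sqrt{\log K})}$. □

*Remarks on the range of $K$* The exponent of $K$ in part (a) is $2^{O(1/\varepsilon)}$, so that ratio improves on $n$ when $K$ is below a small power of $n$. For $K\ge(\log n)^{2/\varepsilon}$, the additive term in (a) is simply $2^{O(K^{2\varepsilon})}$. When $K$ is smaller than about $\log n$, the additive term in (a) exceeds $n^K$, and part (c) is the relevant statement.

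## 4 Conclusions

We have given an algorithm, running in polynomial time per round, that competes with the best ordering of $n$ sleeping actions under adversarial losses and bandit feedback. Its ratio is polynomial in the number $K$ of awake actions and does not depend on $n$. Its additive term is subexponential in $K$.

The main open question is whether a ratio depending only on $K$ is compatible with a polynomial additive term. By Lemmas 2 and 3, the deterministic form of this question is exactly whether efficient selectors with such a guarantee exist. A more specific question is whether the squaring of $\alpha'$ in Lemma 6 can be avoided. It arises because the spoiled rounds in (5) might all fall among the successes of the subroutine. If the ratio grew only by a factor $\mathrm{poly}(k)$ in each application, then $s=2$ would give a ratio quasi-polynomial in $K$ with an additive term quasi-polynomial in $n$.
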